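\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Build}{\textup{\textsc{BuildHypothesis}}}
\newcommand{\Consist}{\textup{\textsc{CheckConsistency}}}
\newcommand{\Expand}{\textup{\textsc{Expand}}}
\newcommand{\Pool}{\textup{\textsc{Pool}}}

\begin{document}
\title{Explicit Mealy Machines from Arbitrary Black Boxes:
A Quasi-Polynomial Approximation Scheme for Random Tests}
\author{Claude}
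\date{Autonomous unpublished manuscript}
\titlerunning{Explicit Mealy Machines from Arbitrary Black Boxes}
\institute{}
\maketitle

\begin{abstract}
We show how to learn an explicit deterministic Mealy machine from a resettable
black box that need be neither finite-state nor deterministic. Let $\opt_n$ be
the least probability with which an $n$-state machine fails a uniformly random
test of length $L$. Using polynomially many output queries, our learner finds a
machine that fails with probability at most $(1+\eps)\opt_n+\eta$. Its running
time and the size of that machine are
$(nL/\eps\eta)^{\bigO(\eps^{-2}\log^2 L)}$, up to a polynomial in the alphabet
sizes. The core of the learner is an approximate determinization theorem for
weighted automata. The factor $1+\eps$ is essential: without it, the exponent
of the size must be linear in $L$ on probabilistic black boxes, for learners
that take polynomial time when $L$ is fixed, unless
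$\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{abstract}

\section{Introduction}

Since the work of Angluin~\cite{Ang87}, active automata learning has relied on
one assumption: the system under learning is a finite automaton of manageable
size. The algorithms of Rivest \& Schapire~\cite{RS93} and Isberner et
al.~\cite{TTT} reconstruct that automaton exactly. So does the $L^{\#}$
algorithm of Vaandrager, Garhewal, Rot \& Wi{\ss}mann~\cite{VGRW22}, which
makes the underlying principle particularly clear. It collects a \emph{basis}
of nodes of the observation tree that are pairwise \emph{apart}, that is,
separated by some experiment. It then maps each successor of the basis to a
basis node from which it is not apart.

Apartness also shows how fragile the assumption is. One witness separates two
nodes for good, so very rare behaviour can force an exponentially large basis.
Size is a practical obstacle: the prototype of~\cite{VGRW22} could not learn an
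industrial model with 3410 states. Yet in the experiments of that paper a
hypothesis is accepted when it survives random tests. This suggests the
following question. \emph{If some small Mealy machine passes most random tests
against a system, can we find a Mealy machine that does about as well?} This is
agnostic learning~\cite{KSS94}, with the requirement that the result is again
an automaton, given by its transition table, as a model checker or test
generator needs.

There are two obvious solutions. Enumerating all machines takes time
exponential in the number of states $n$, and tabulating the system takes time
exponential in the test length $L$. One may also relax apartness and merge
nodes that differ on few continuations. But then each of the $L$ steps of a
test may incur the error of the best machine anew, and the resulting bound
loses a factor of order $L$.

In this paper we remove this factor at quasi-polynomial cost. Our results are
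as follows.
\begin{itemize}
\item For \emph{every} resettable system with finite alphabets, and uniformly
random tests of length $L$, we learn an explicit Mealy machine with error at
most $(1+\eps)\opt_n+\eta$. The number of queries is polynomial. The time and
the number of states are quasi-polynomial for fixed $\eps$, with exponent
$\bigO(\eps^{-2}\log^2L)$ (Theorem~\ref{thm:main}). The same holds for DFAs.
\item The main ingredient is an \emph{approximate determinization theorem}. A
weighted automaton of norm at most one can be turned into a deterministic
machine of quasi-polynomial size that fits it almost as well as the best
$n$-state machine (Theorem~\ref{thm:det}). The basis of $L^{\#}$ is replaced by
averages of nodes, chosen by recursive halving of the time axis.
\item The result extends to \emph{adaptive} random tests, generated by a known
finite-state tester whose state is determined by the trace
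(Corollary~\ref{cor:adaptive}).
\item Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent must be
\emph{linear} in $L$ if we drop the factor $1+\eps$ on probabilistic systems,
or if the tester has hidden state (Theorem~\ref{thm:hard}).
\end{itemize}
Our hypotheses may have many more than $n$ states, and the guarantee concerns
tests of the given length only.

\paragraph{Related work.}
Ron \& Rubinfeld~\cite{RR95} learn DFAs under the uniform distribution when
answers are corrupted by independent persistent noise. Khmelnitsky et
al.~\cite{Khm22} examine how Angluin's algorithm behaves under several kinds of
noise. Gopalan, Klivans \& Meka~\cite{GKM12} learn functions whose prefixes
admit small approximate covers. For decision trees, agnostic learning with
queries was first achieved with other hypotheses~\cite{GKK08}, and later in
almost polynomial time with trees as hypotheses~\cite{BLQT21}. In a passive
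setting, Rohatgi et al.~\cite{Roh25} show that an approximation factor linear
in the sequence length is inherent to next-symbol prediction.

The closest agnostic results concern matrix product states, which are weighted
automata on words of fixed length. Bakshi et al.~\cite{Bak24} learn them from
copies of a quantum state, with an increase in dimension, and~\cite{CC26}
studies the proper version. These hypotheses are linear representations, and a
weighted automaton can be exponentially smaller than any equivalent
deterministic one. We use a classical version of the sweep of~\cite{Bak24} to
keep the number of queries polynomial, and claim no novelty for that step. Our
contribution is the passage to a deterministic machine. We know of no earlier
learner with such hypotheses that attains a constant factor in time
subexponential in both $n$ and $L$.

We borrow several tools: approximating a centroid by trying all small
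samples~\cite{IKI94}, recursion with guessed midpoints~\cite{CP05}, backing up
policies at finitely many points~\cite{PGT03}, smoothing a maximum by a
quadratic penalty~\cite{Nes05}, and the energy argument for weak
regularity~\cite{FK99}.

Section~\ref{sec:prelim} introduces the setting, Section~\ref{sec:alg} presents
the learner, and Section~\ref{sec:lower} gives the lower bounds. Proofs are
collected in Appendix~\ref{app}.

\section{Mealy Machines and Trace Vectors}\label{sec:prelim}

We fix finite sets $I$ of inputs and $O$ of outputs, with $k=|I|$ and $b=|O|$,
and a test length $L\ge2$. Let $\Sigma=I\times O$. We identify a pair
$(x,y)\in I^\ell\times O^\ell$ with a \emph{trace} in $\Sigma^\ell$. A
\emph{Mealy machine} $\M=(Q,q_0,\delta,\lambda)$ has a finite state set $Q$, an
initial state $q_0$, and total functions $\delta\colon Q\times I\to Q$ and
$\lambda\colon Q\times I\to O$. These are extended to words as usual, so that
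$\lambda(q,x)\in O^{|x|}$.

\begin{definition}
A \emph{system} $f$ assigns to each $x\in I^L$ a probability distribution
$f(x,\cdot)$ on $O^L$. An \emph{output query} for $x$ returns an independent
sample $y$ from it. A \emph{random test} is an output query for a uniformly
random $x$. The \emph{error} $\err(\M)$ is the probability that
$y\neq\lambda(q_0,x)$ in a random test, and $\opt_n$ is the least error of a
machine with at most $n$ states.
\end{definition}

Deterministic systems of any size are a special case. In particular, so are
small machines whose answers have been changed persistently by an adversary.

Let $\V_\ell$ be the space of real functions on $\Sigma^\ell$, with inner
product
\[
 \ip{v}{v'}=k^{-\ell}\sum_{w\in\Sigma^\ell}v(w)v'(w).
\]
Thus $\V_0=\mathbb{R}$ and $\V_\ell=\V_j\otimes\V_{\ell-j}$. The
\emph{residual} of $v\in\V_\ell$ after $w\in\Sigma^j$ is the vector
$v|_w\in\V_{\ell-j}$ given by $v|_w(w')=v(ww')$. We have
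\begin{equation}\label{eq:split}
 \ip{v}{v'}=k^{-j}\sum_{w\in\Sigma^j}\ip{v|_w}{v'|_w}.
\end{equation}
A system is a vector $f\in\V_L$. Let $\chi_\M\in\V_L$ be the indicator of the
traces of $\M$. Directly from the definitions,
\[
 \nm f\le1,\qquad\nm{\chi_\M}=1,\qquad\err(\M)=1-\ip f{\chi_\M}.
\]
The inner product is a quantitative form of apartness. If $f$ is a
deterministic machine, and $w,w'$ are nodes of equal depth in its observation
tree, then $1-\ip{f|_w}{f|_{w'}}$ is the fraction of continuations that witness
$w\mathrel{\#}w'$.

\begin{definition}
A \emph{weighted automaton} for $v\in\V_\ell$ consists of a row vector
$\alpha\in\mathbb{R}^{D_0}$ and matrices
$A_t(a)\in\mathbb{R}^{D_{t-1}\times D_t}$, with $D_\ell=1$, such that
$v(a_1\cdots a_\ell)=\alpha A_1(a_1)\cdots A_\ell(a_\ell)$. Its \emph{width} is
$\max_tD_t$.
\end{definition}

Widths add under sums of vectors. Inner products can be computed in polynomial
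time by a backward recursion using~\eqref{eq:split}. An average of residuals of
equal depth is represented by the remaining matrices and a new initial vector.
Running times below count operations on real numbers, where square roots and
diagonalization of symmetric matrices have polynomial cost. The procedure of
Theorem~\ref{thm:det} needs only rational arithmetic.

The next notion measures how much of a vector is lost if, after some steps, we
remember only the state of $\M$. It is used in the analysis only.

\begin{definition}\label{def:defect}
Fix $\M$. For a vector $c\in\V_{\ell'}$, a state $q$ and a length
$\ell\le\ell'$, let $X$ be uniform in $I^\ell$ and put
\[
 U=\delta(q,X),\qquad Z=c|_{(X,\lambda(q,X))},\qquad\bar Z=\E[Z\mid U].
\]
We call these the \emph{variables of $(c,q,\ell)$}. The \emph{defect} is
$\Delta_\ell(c,q)=\nm c^2-\E\nm{\bar Z}^2$. For a function $\Psi$ on
$\V_{\ell'-\ell}$, we write $\Psi^{[\ell]}(c,q)=\E\,\Psi(\bar Z)$.
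\end{definition}

\begin{lemma}\label{lem:defect}
\begin{enumerate}
\item[(a)] $\E\nm Z^2\le\nm c^2$ and
$\E\nm{Z-\bar Z}^2\le\Delta_\ell(c,q)\le\nm c^2$. The defect is a positive
semidefinite quadratic form in $c$.
\item[(b)] If $\Psi$ is convex and $1$-Lipschitz, then so is
$\Psi^{[\ell]}(\cdot,q)$.
\item[(c)] Let $\ell=\ell_1+\ell_2$, and let $U_1,\bar Z_1$ be variables of
$(c,q,\ell_1)$. For convex $\Psi$,
\begin{gather*}
 \Psi^{[\ell]}(c,q)\le\E\,\Psi^{[\ell_2]}(\bar Z_1,U_1),\\
 \Delta_{\ell_1}(c,q)+\E\,\Delta_{\ell_2}(\bar Z_1,U_1)\le\Delta_\ell(c,q).
\end{gather*}
\end{enumerate}
\end{lemma}

\section{Learning Algorithm}\label{sec:alg}

The learner is given $n\ge1$ and $\eps,\eta\in(0,1]$. Throughout, $W$ denotes a
bound of the form
\[
 W=\Bigl(\frac{nL}{\eps\eta}\Bigr)^{\bigO(\eps^{-2}\log^2L)},
\]
with an absolute constant in the exponent.

\begin{theorem}\label{thm:main}
There is a randomized learner that, for every system, makes
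$\poly(n,k,b,L,1/\eta)$ output queries, runs in time $\poly(W,k,b)$, and
returns a Mealy machine $\Hyp$ with at most $W$ states. With probability at
least $1-\eta$, its error on uniformly random tests of length $L$ satisfies
\[
 \err(\Hyp)\le(1+\eps)\,\opt_n+\eta .
\]
\end{theorem}

The exponent does not depend on $\eta$, so the guarantee remains multiplicative
when $\opt_n$ is inverse polynomial.

The theorem also holds for DFAs, with membership queries to an arbitrary subset
of $I^L$ and error measured under the uniform distribution. To see this, let
the system output $0$ for $L-1$ steps and then the membership bit. An $n$-state
DFA gives an $nL$-state Mealy machine with the same error. Conversely,
recording the last output turns $\Hyp$ into a DFA with twice as many states and
no larger error.

The learner maintains a weighted automaton $p$ that summarizes its
observations. We first explain how it obtains a hypothesis from $p$.

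\subsection{Hypothesis construction}

\begin{theorem}[Approximate determinization]\label{thm:det}
Let $p\in\V_L$ with $\nm p\le1$ be given by a weighted automaton of width $D$.
The randomized procedure $\Build(p,\eta)$ runs in time $\poly(W,k,b,D)$ and
returns a Mealy machine $\Hyp$ with at most $W$ states. With probability at
least $1-\eta$, every machine $\M$ with at most $n$ states satisfies
\[
 1-\ip p{\chi_\Hyp}\le(1+\eps)\bigl(1-\ip p{\chi_\M}\bigr)+\eta .
\]
\end{theorem}

The idea is as follows. An ideal basis would contain, for each time and each
state of the best machine $\M$, the centroid of the residuals of $p$ that lead
to this state. We do not know $\M$, but we can try all averages of $r$ sampled
residuals. For the right choice, the squared distance to the centroid is the
variance of the residuals divided by $r$. If we did this independently at each
time, we would pay for the same variance $L$ times and would need $r$ of order
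$L$. We therefore sample recursively. At the midpoint of a time interval, we
average residuals of the single vector with which that interval began. Each
unit of variance is then resampled only $\log L$ times, and $r$ can be
logarithmic.

\paragraph{The basis.}
Put
\[
 d=\lceil\log_2L\rceil,\quad\kappa=\frac\eps8,\quad
 r=\Bigl\lceil\frac{256\,d}{\eps^2}\Bigr\rceil,\quad
 \zeta=\frac{\eta}{40\cdot3^d},\quad
 N=\Bigl\lceil\frac{2n}{\zeta^4}\Bigr\rceil,
\]
and let $T$ be the least positive integer with
$2^T\ge(n/\eta)(4NT/\zeta^2)^{rd}$.

For a vector $c$ and $x\in I^\ell$, call $y\in O^\ell$ \emph{heavy} for $(c,x)$
if
\[
 \nm{c|_{(x,y)}}^2>\zeta^2\sum_{y'\in O^\ell}\nm{c|_{(x,y')}}^2.
\]
There are fewer than $\zeta^{-2}$ such words. The procedure $\Pool(c,\ell)$
draws $NT$ independent uniform words $x\in I^\ell$. It returns the zero vector
together with all $c|_{(x,y)}$ for which $x$ was drawn and $y$ is heavy for
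$(c,x)$.

Starting from empty sets, the call $\Expand(p,0,L)$ of
Algorithm~\ref{alg:expand} produces nonempty sets $S_t\subseteq\V_{L-t}$ for
$0\le t<L$, with $S_0=\{p\}$. We add a last layer $S_L=\{\ast\}$. The union of
the layers is the \emph{basis}, and it will be the state set of $\Hyp$.

\begin{algorithm}[t]
\begin{algorithmic}
\Procedure{Expand}{$c,s,t$}
 \State $S_s\gets S_s\cup\{c\}$
 \If{$t-s\ge2$}
  \State $m\gets\lfloor(s+t)/2\rfloor$
  \State $\Expand(c,s,m)$
  \State $P\gets\Pool(c,m-s)$
  \ForAll{$(v_1,\dots,v_r)\in P^r$}
   \State $\Expand((v_1+\dots+v_r)/r,\,m,\,t)$
  \EndFor
 \EndIf
\EndProcedure
\end{algorithmic}
\caption{Constructing the basis for the time interval $[s,t]$}\label{alg:expand}
\end{algorithm}

\paragraph{The transitions.}
In $L^{\#}$, a successor of a basis state is mapped to one basis state. We map
it to a probability distribution over the next layer. Going backwards, we
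define the behaviour $g_c\in\V_{L-t}$ of each $c\in S_t$, starting with
$g_\ast=1$. Once layer $t$ is done, let $K_t$ be the convex hull of
$\{g_c\mid c\in S_t\}$, and define the \emph{value} of $v\in\V_{L-t}$ by
\[
 \Phi_t(v)=\max_{g\in K_t}\bigl(\ip vg-\kappa\nm g^2\bigr).
\]
To process $c\in S_t$ with $t<L$, choose for each input $i$ an output $o_{c,i}$
and a distribution $h_{c,i}$ on $S_{t+1}$ such that
$g=\sum_{c'}h_{c,i}(c')\,g_{c'}$ satisfies
\begin{equation}\label{eq:choice}
 \ip{c|_{(i,o_{c,i})}}g-\kappa\nm g^2\ \ge\
 \max_{o\in O}\Phi_{t+1}(c|_{(i,o)})-\zeta .
\end{equation}
Set $g_c|_{(i,o_{c,i})}=g$, and $g_c|_{(i,o)}=0$ for all other $o$.
By~\eqref{eq:split} and induction, $\nm{g_c}\le1$ and
\begin{equation}\label{eq:backup}
 \Phi_t(c)\ \ge\ \ip c{g_c}-\kappa\nm{g_c}^2\ \ge\
 \frac1k\sum_{i\in I}\max_{o\in O}\Phi_{t+1}(c|_{(i,o)})-\zeta .
\end{equation}

The hypothesis $\Hyp$ has initial state $p$ and outputs $o_{c,i}$, and the
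state $\ast$ has arbitrary self-loops. Suppose that the successor of each pair
$(c,i)$ is drawn independently from $h_{c,i}$. A run of length $L$ leaves each
layer at most once, so $\E\chi_\Hyp=g_p$. We fix the successors one at a time,
never decreasing the conditional expectation of $\ip p{\chi_\Hyp}$. This gives
a deterministic machine with
\begin{equation}\label{eq:round}
 \ip p{\chi_\Hyp}\ge\ip p{g_p},
\end{equation}
and $\Build$ returns it.

\subsection{Quality of the hypothesis}

The learner never finds out which of its averages were the right ones. A wrong
average merely adds an option to a maximization. The convex hull and the
penalty in $\Phi_t$ ensure that a right one is good enough: an unbiased
sampling error costs a multiple of its variance, rather than of its standard
deviation.

\begin{lemma}\label{lem:smooth}
$\Phi_t$ is convex and $1$-Lipschitz. Every random vector $V$ in $\V_{L-t}$
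with finitely many values satisfies
$\E\,\Phi_t(V)\le\Phi_t(\E V)+\E\nm{V-\E V}^2/(4\kappa)$.
\end{lemma}

The functions $\Phi_t$ depend on the sampled pools, so we cannot apply this
lemma to the randomness of the algorithm. Instead we isolate a property of the
pools that permits a fresh random experiment after all of them have been fixed.
From now on, $\M$ is a fixed machine with at most $n$ states.

\begin{definition}
Let $U,\bar Z$ be variables of $(c,q,\ell)$. A state $u$ is \emph{common} if
$\Pr[U=u]\ge\zeta^2/n$. Put $\tilde Z=\bar Z$ if $U$ is common, and
$\tilde Z=0$ otherwise. A finite set $P$ is \emph{good} for $(c,q,\ell)$ if
there is a $P$-valued random vector $Y$, jointly distributed with $U$, such
that $\bar Y=\E[Y\mid U]$ satisfies
\[
 \E\nm{\bar Y-\tilde Z}^2\le16\zeta^2\nm c^2,\qquad
 \E\nm{Y-\bar Y}^2\le8\bigl(\Delta_\ell(c,q)+\zeta^2\nm c^2\bigr).
\]
\end{definition}

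\begin{lemma}\label{lem:pool}
With probability at least $1-\eta$, every set $\Pool(c,\ell)$ drawn during
$\Expand(p,0,L)$ is good for $(c,q,\ell)$, for all states $q$ of $\M$.
\end{lemma}

The central lemma says that, over any interval of the recursion, the hypothesis
keeps up with $\M$ except for a small fraction of the defect. Define
\[
 e_j=\frac{(1+8/r)^j-1}{4\kappa},\qquad a_0=\zeta,\qquad a_j=3a_{j-1}+15\zeta .
\]
For $j\le d$ we have $e_j\le(2/\eps)(\exp(\eps^2/32)-1)\le\eps/8$ and
$a_j\le9\cdot3^j\zeta\le\eta/4$.

\begin{lemma}\label{lem:key}
Assume the event of Lemma~\ref{lem:pool}. Let $\Expand(c,s,t)$ be a call made
during the construction, with $t-s\le2^j$ and $j\le d$. Then, for every state
$q$ of $\M$,
\[
 \Phi_s(c)\ \ge\ \Phi_t^{[t-s]}(c,q)-e_j\,\Delta_{t-s}(c,q)-a_j(1+\nm c^2).
\]
\end{lemma}

Theorem~\ref{thm:det} follows by taking the interval $[0,L]$, where the defect
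is at most $2(1-\ip p{\chi_\M})$.

\subsection{Main loop of the algorithm}

In general no small weighted automaton $p$ is close to $f$ in norm. It suffices
that $p$ predicts the error of all $n$-state machines and that of the one
hypothesis built from $p$. The first condition is checked by a subroutine with
the following specification.

\begin{lemma}\label{lem:check}
Let $\theta\in(0,1)$, and let $p$ be a weighted automaton of width $D$ with
$\nm p\le1$. The procedure $\Consist(p,\theta)$ makes $\poly(n,k,b,L,1/\theta)$
output queries and runs in time polynomial in these parameters and $D$. It
returns a weighted automaton $v$ of width $\bigO(nL^2/\theta^2)$. With
probability at least $1-\theta^3$:
\begin{enumerate}
\item[(a)] if $\nm v<3\theta$, then $|\ip{f-p}{\chi_\M}|\le5\theta$ for all
$\M$ with at most $n$ states;
\item[(b)] if $\nm v\ge3\theta$, then $\nm{f-p-v}^2\le\nm{f-p}^2-\theta^2$.
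\end{enumerate}
\end{lemma}

The second condition is checked by random testing. The learner sets
$\theta=\eta/14$ and $p=0$. In each round it computes $v=\Consist(p,\theta)$
and applies one of two rules.
\begin{description}
\item[(R1)] If $\nm v\ge3\theta$, replace $p$ by $p+v$.
\item[(R2)] Otherwise, let $\Hyp=\Build(p,\theta^3)$. Estimate
$\ip f{\chi_\Hyp}$ within $\theta$ by random tests, with failure probability at
most $\theta^3$. If the estimate is at least $\ip p{\chi_\Hyp}-2\theta$, return
$\Hyp$. If not, replace $p$ by $p-\theta\chi_\Hyp$.
\end{description}
After each replacement, $p$ is divided by $\max(1,\nm p)$. If
$\lfloor\theta^{-2}\rfloor+1$ rounds pass without a result, the learner returns
a one-state machine. We will show that, when the randomized steps succeed,
every replacement decreases $\nm{f-p}^2$ by at least $\theta^2$, so that this
cutoff is not needed.

\subsection{Consistency checking}

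The subroutine follows the sweep of Bakshi et al.~\cite{Bak24}, which is a form
of the tensor-train decomposition~\cite{Ose11}. Pairs of output queries with a
common suffix take the place of quantum measurements.

Let $\psi=f-p$. For $a\in\V_t$ put
$\psi[a]=k^{-t}\sum_{w\in\Sigma^t}a(w)\,\psi|_w$, so that
$\ip\psi{a\otimes z}=\ip{\psi[a]}z$. Define the bilinear form
$\Gamma_t(a,a')=\ip{\psi[a]}{\psi[a']}$. Let $\tau=\theta/(L\sqrt{3n})$ and
$\B_0=\V_0$, and write $\F_t=\B_{t-1}\otimes\V_1$. For $t=1,\dots,L-1$, the
procedure does the following.
\begin{enumerate}
\item It computes a symmetric estimate of $\Gamma_t$ on $\F_t$, with error at
most $\tau^2$ in operator norm.
\item It lets $\B_t\subseteq\F_t$ be the span of the eigenvectors of the
estimate that have eigenvalue at least $2\tau^2$. If $\dim\B_t>4/\tau^2$, it
stops and returns $0$.
\end{enumerate}
Finally it returns an estimate $v\in\F_L$ of the orthogonal projection of
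$\psi$ onto $\F_L$, with error at most $\theta$. The estimators are given in
the proof of Lemma~\ref{lem:check}.

\subsection{Adaptive tests}

Tests often react to outputs, for instance in order to avoid error states. As
in~\cite{VGRW22}, we therefore also consider queries in which each output is
seen before the next input is chosen. An \emph{interactive system} draws each
output from a distribution that depends on the trace so far and the current
input. An \emph{observable tester} has a finite set $R$ of states, an initial
state, a distribution on $I$ for each state, and an update function
$R\times\Sigma\to R$. The error of $\M$ is now the probability that $L$ steps
of interaction produce a trace that is not a trace of $\M$.

\begin{corollary}\label{cor:adaptive}
For interactive systems, adaptive output queries and a known observable tester
with $s$ states, Theorem~\ref{thm:main} holds with $n$ replaced by $ns$ in the
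bounds on queries, time and size.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

For fixed $L$ and $\eps$, our learner runs in polynomial time, and the exponent
of its hypothesis size is $\bigO(\eps^{-2}\log^2L)$. The complete observation
tree has exponent $L$. We show that two natural strengthenings of our results
would allow only a constant-factor saving over this trivial exponent. In a
tester \emph{with hidden state}, the state update may itself be random.

\begin{theorem}\label{thm:hard}
Fix $L\ge10$ and $O=\{0,1\}$, and assume
$\mathsf{NP}\not\subseteq\mathsf{BPP}$. Consider either of the following
settings:
\begin{enumerate}
\item[(a)] probabilistic systems and uniformly random tests, with $s=1$;
\item[(b)] deterministic systems and a known $s$-state tester with hidden
state, under the promise that $\opt_n=0$.
\end{enumerate}
No randomized Turing machine with running time $\poly(n,k,s,1/\eta)$ finds, on
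every instance and with probability at least $2/3$, a Mealy machine with error
at most $\opt_n+\eta$ and $\bigO((nks/\eta)^{L/4})$ states.
\end{theorem}

The reduction is from graph colouring. It amplifies the gap by a graph product,
as Alekhnovich et al.~\cite{ABFKP08} do for DNF formulas. Hardness of finding
small automata for an explicit sample goes back to Pitt \&
Warmuth~\cite{PW93}. Here the hypothesis may also be much larger than the graph
that describes the system and the tester.

\section{Conclusions and Future Work}

Under random testing, a learner does not need the system to be a small
automaton in order to produce an automaton that competes with all small ones.
Three changes to the hypothesis construction of $L^{\#}$ make this possible.
Basis states are averages of nodes, the averages are formed recursively over
time, and successors are mapped to mixtures of basis states under a quadratic
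penalty.

Our bounds are theoretical, and we have not implemented the algorithm. We do
not know whether the time, or even the size of the hypothesis, can be made
polynomial for every fixed $\eps>0$. Theorem~\ref{thm:hard} does not exclude
this. Our construction never shares averages between different branches of the
recursion, and sharing them appears to be the main difficulty.

\appendix
\section{Omitted Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:defect}}

(a) The expectation $\E\nm Z^2$ retains only some of the terms of the
expansion~\eqref{eq:split} of $\nm c^2$. Hence $\E\nm Z^2\le\nm c^2$, and
\[
 0\le\E\nm{Z-\bar Z}^2=\E\nm Z^2-\E\nm{\bar Z}^2\le\Delta_\ell(c,q)\le\nm c^2.
\]
Since $\bar Z$ depends linearly on $c$, the defect is a quadratic form.

(b) This follows from the same linearity and from $\E\nm{\bar Z}\le\nm c$.

(c) Write $X=X_1X_2$ with $|X_1|=\ell_1$, and let $z_u$ be the value of
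$\bar Z_1$ when $U_1=u$. The event $\{U_1=u,\,U=u'\}$ is the intersection of
$\{\delta(q,X_1)=u\}$ and $\{\delta(u,X_2)=u'\}$. So $X_1$ and $X_2$ remain
independent given this event. Averaging over $X_1$ first gives
\[
 \E[Z\mid U_1=u,\,U=u']
 =\E\bigl[\,z_u|_{(X_2,\lambda(u,X_2))}\bigm|\delta(u,X_2)=u'\,\bigr].
\]
Therefore $\E\,\Psi^{[\ell_2]}(\bar Z_1,U_1)=\E\,\Psi(\E[Z\mid U_1,U])$. By
Jensen's inequality this is at least $\E\,\Psi(\bar Z)$. For
$\Psi=\nm\cdot^2$, the left side of the second claim equals
$\nm c^2-\E\,\Psi^{[\ell_2]}(\bar Z_1,U_1)$, so the second claim follows from
the first.\qed

\subsection*{Proof of Lemma~\ref{lem:smooth}}

The function $\Phi_t$ is a maximum of affine functions whose gradients lie in
the unit ball. So it is convex and $1$-Lipschitz. Completing the square gives
\[
 \Phi_t(v)-\frac{\nm v^2}{4\kappa}
 =-\frac1{4\kappa}\min_{g\in K_t}\nm{v-2\kappa g}^2 .
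\]
The squared distance to a convex set is convex, so the left side is concave in
$v$. Now apply Jensen's inequality to it, and use
$\E\nm V^2-\nm{\E V}^2=\E\nm{V-\E V}^2$.\qed

\subsection*{Proof of Lemma~\ref{lem:pool}}

Fix $(c,q,\ell)$, with variables $X,U,Z,\bar Z$. Put $Z^\circ=Z$ if
$\lambda(q,X)$ is heavy for $(c,X)$, and $Z^\circ=0$ otherwise. The value of
$Z^\circ$ at any drawn word belongs to the pool. By~\eqref{eq:split},
\begin{equation}\label{eq:trunc}
 \E\nm{Z-Z^\circ}^2\le\zeta^2\,\E\sum_y\nm{c|_{(X,y)}}^2=\zeta^2\nm c^2 .
\end{equation}
For each state $u$ with $\pi_u=\Pr[U=u]>0$, let $z_u$, $z_u^\circ$ and $\mu_u$
be the expectations of $Z$, $Z^\circ$ and $\nm{Z^\circ}^2$ given $U=u$.

Split the drawn words into $T$ batches of size $N$, and consider one batch. Let
$N_u$ be the number of its words that lead from $q$ to $u$. Define $Y$, given
$U=u$, as follows. If $u$ is common and $N_u>0$, then $Y$ is the value of
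$Z^\circ$ at a uniformly chosen one of these $N_u$ words. Otherwise $Y=0$. Let
$\bar y_u$ be the conditional mean of $Y$. The two quantities
\[
 A=\E\nm{\bar Y-\tilde Z}^2=\sum_{u\text{ common}}\pi_u\nm{\bar y_u-z_u}^2,
 \qquad A'=\E\nm{Y-\bar Y}^2
\]
are functions of the batch. We bound their expectations $\E_{\rm b}$ over the
batch.

Let $u$ be common. Given $N_u=j>0$, the vector $\bar y_u$ is the average of $j$
independent copies of $Z^\circ$ conditioned on $U=u$. So its mean squared
distance from $z_u^\circ$ is at most $\mu_u/j$. For $j=0$ the squared distance
is at most $\mu_u$. Both bounds are at most $2\mu_u/(j+1)$. Since $N_u$ is
binomial,
\[
 \E_{\rm b}\frac1{N_u+1}\le\frac1{(N+1)\pi_u}\le\frac{\zeta^2}2 .
\]
Thus $\E_{\rm b}\nm{\bar y_u-z_u^\circ}^2\le\zeta^2\mu_u$. Moreover
$\sum_u\pi_u\mu_u\le\nm c^2$, and~\eqref{eq:trunc} with Jensen's inequality
gives $\sum_u\pi_u\nm{z_u^\circ-z_u}^2\le\zeta^2\nm c^2$. Using
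$\nm{v+v'}^2\le2\nm v^2+2\nm{v'}^2$, we obtain
$\E_{\rm b}A\le4\zeta^2\nm c^2$.

The expected empirical variance of an independent sample is at most the true
variance. Also, the conditional mean minimizes the mean squared distance among
functions of $U$. With Lemma~\ref{lem:defect}(a) and~\eqref{eq:trunc}, this
gives
\[
 \E_{\rm b}A'\le\E\nm{Z^\circ-\E[Z^\circ\mid U]}^2\le\E\nm{Z^\circ-\bar Z}^2
 \le2\Delta_\ell(c,q)+2\zeta^2\nm c^2 .
\]
By Markov's inequality, with probability at least $1/2$ neither $A$ nor $A'$
exceeds four times its bound. In that case the batch shows that the pool is
good. The batches are independent, so the pool fails to be good with
probability at most $2^{-T}$.

A pool has at most $1+NT/\zeta^2$ elements, and the recursion has depth at most
$d$. So the number of calls is at most
\begin{equation}\label{eq:calls}
 \bigl((1+NT/\zeta^2)^r+2\bigr)^d\le(4NT/\zeta^2)^{rd}.
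\end{equation}
Each pool is drawn with fresh randomness after its arguments have been
determined. A union bound over the calls, in order of execution, and over the
states of $\M$ gives failure probability at most $\eta$, by the choice of
$T$.\qed

\subsection*{Proof of Lemma~\ref{lem:key}}

All pools, and hence all functions $\Phi_t$, are fixed in this proof. We use
induction on $j$.

Suppose $t-s=1$, which covers the case $j=0$. We have $c\in S_s$. Choose
$o=\lambda(q,i)$ in~\eqref{eq:backup} and apply Jensen's inequality. This gives
\[
 \Phi_s(c)\ge\E\,\Phi_t(Z)-\zeta\ge\Phi_t^{[1]}(c,q)-\zeta,
\]
which implies the claim for every $j$.

Now let $t-s\ge2$, and let $m$ be the midpoint. Both $\ell_1=m-s$ and
$\ell_2=t-m$ are at most $2^{j-1}$. Let $U,\bar Z,\tilde Z$ belong to
$(c,q,\ell_1)$, and abbreviate
\[
 C=\nm c,\quad e=e_{j-1},\quad a=a_{j-1},\quad
 \Delta=\Delta_{t-s}(c,q),\quad\Delta'=\Delta_{\ell_1}(c,q).
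\]
By Lemma~\ref{lem:defect}, $\Delta'\le\Delta\le C^2$.

Let $Y$ witness that the pool of this call is good for $(c,q,\ell_1)$. Given
$U$, draw $r$ independent copies of $Y$, and let $V$ be their average. For
every possible value of $V$, the algorithm makes the call $\Expand(V,m,t)$. We
have $\E[V\mid U]=\bar Y$ and
\begin{equation}\label{eq:nu}
 \nu:=\E\nm{V-\bar Y}^2\le\frac8r\,(\Delta'+\zeta^2C^2).
\end{equation}

We need three estimates. First, $U$ fails to be common with probability at most
$\zeta^2$. By the Cauchy--Schwarz inequality,
$\E\nm{\tilde Z-\bar Z}\le\zeta C$. Hence
\begin{equation}\label{eq:first}
 \E\nm{\bar Y-\bar Z}\le5\zeta C .
\end{equation}
Second, since $\zeta\le1/120$ and $r\ge256$,
\begin{equation}\label{eq:second}
 \E\nm V^2=\E\nm{\bar Y}^2+\nu\le(1+4\zeta)^2C^2+\nu\le2C^2 .
\end{equation}
Third, by Lemma~\ref{lem:defect}(a), the map
$V'\mapsto(\E\,\Delta_{\ell_2}(V',U))^{1/2}$ is a seminorm on random vectors,
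and it is bounded by $(\E\nm{V'}^2)^{1/2}$. Its value at $\tilde Z$ is at most
its value at $\bar Z$, which is at most $C$. The cross term between $\bar Y$
and $V-\bar Y$ vanishes given $U$. So
\begin{align}
 \E\,\Delta_{\ell_2}(V,U)&\le\E\,\Delta_{\ell_2}(\bar Y,U)+\nu\notag\\
 &\le\bigl((\E\,\Delta_{\ell_2}(\tilde Z,U))^{1/2}+4\zeta C\bigr)^2+\nu\notag\\
 &\le\E\,\Delta_{\ell_2}(\bar Z,U)+9\zeta C^2+\nu\notag\\
 &\le\Delta-\Delta'+9\zeta C^2+\nu ,\label{eq:third}
\end{align}
where the last step is Lemma~\ref{lem:defect}(c).

We now pass through the interval in four steps:
\begin{align*}
 \Phi_s(c)&\ge\E\,\Phi_m(\bar Z)-e\Delta'-a(1+C^2),\\
 \E\,\Phi_m(\bar Z)&\ge\E\,\Phi_m(\bar Y)-5\zeta C
   \ge\E\,\Phi_m(V)-\frac\nu{4\kappa}-5\zeta C,\\
 \E\,\Phi_m(V)&\ge\E\,\Phi_t^{[\ell_2]}(V,U)
   -e\,\E\,\Delta_{\ell_2}(V,U)-a(1+2C^2),\\
 \E\,\Phi_t^{[\ell_2]}(V,U)&\ge\E\,\Phi_t^{[\ell_2]}(\bar Z,U)-5\zeta C
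   \ge\Phi_t^{[t-s]}(c,q)-5\zeta C .
\end{align*}
The first line is the induction hypothesis for $\Expand(c,s,m)$. The second
uses~\eqref{eq:first} and Lemma~\ref{lem:smooth}, applied conditionally on $U$.
The third is the induction hypothesis for $\Expand(V,m,t)$ and the state $U$,
averaged and combined with~\eqref{eq:second}. In the fourth,
Lemma~\ref{lem:defect}(b) lets us replace $V$ by $\bar Y$ using Jensen's
inequality, and then $\bar Y$ by $\bar Z$ using~\eqref{eq:first}. Its last
inequality is Lemma~\ref{lem:defect}(c).

Add the four lines and insert~\eqref{eq:third}. We find that
$\Phi_t^{[t-s]}(c,q)-\Phi_s(c)$ is at most
\[
 e\Delta+\Bigl(e+\frac1{4\kappa}\Bigr)\nu+9e\zeta C^2+10\zeta C+3a(1+C^2).
\]
By definition, $(e+1/(4\kappa))\cdot8/r=e_j-e$. So, by~\eqref{eq:nu} and
$e_j\le1$, the first two terms add up to at most $e_j\Delta+\zeta C^2$. Using
$e\le1$ and $2C\le1+C^2$, the whole expression is at most
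$e_j\Delta+(3a+15\zeta)(1+C^2)$, as required.\qed

\subsection*{Proof of Theorem~\ref{thm:det}}

\emph{Quality.} It suffices to consider a machine $\M$ with at most $n$ states
that maximizes $\beta=\ip p{\chi_\M}$. Assume the event of
Lemma~\ref{lem:pool}. For $(p,q_0,L)$, the variable $\bar Z$ is a real number
with mean $\beta$. Since $\Phi_L(z)=z-\kappa$, we have
\[
 \Phi_L^{[L]}(p,q_0)=\beta-\kappa,\qquad
 \Delta_L(p,q_0)\le1-\beta^2\le2(1-\beta).
\]
Put $\alpha=\ip p{g_p}$. Since $K_0=\{g_p\}$ and $|\alpha|\le\nm{g_p}$, we have
$\Phi_0(p)\le\alpha-\kappa\alpha^2$. Lemma~\ref{lem:key} with $j=d$ now gives
\[
 \alpha-\kappa\alpha^2\ge\beta-\kappa-\frac\eps4(1-\beta)-\frac\eta2 .
\]
Rearranging, and using $\kappa(1-\alpha^2)\le(\eps/4)(1-\alpha)$, we get
\[
 \Bigl(1-\frac\eps4\Bigr)(1-\alpha)\le
 \Bigl(1+\frac\eps4\Bigr)(1-\beta)+\frac\eta2 .
\]
As $\eps\le1$ and $\beta\le1$, this implies
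$1-\alpha\le(1+\eps)(1-\beta)+\eta$. The claim follows from~\eqref{eq:round}.

\emph{Size.} We have $3^d\le3L^2$, so $1/\zeta$, $N$ and $T$ are polynomial in
$nL/(\eps\eta)$. Also $rd=\bigO(\eps^{-2}\log^2L)$. By~\eqref{eq:calls}, the
basis has at most $W$ elements. This bound does not depend on $D$.

\emph{Time.} Every basis vector is represented by matrices of $p$ and an
initial vector of dimension at most $D$. Heavy words are found by a prefix
search in the manner of~\cite{KM93}. The mass of an output prefix is the sum of
$\nm{c|_{(x,y)}}^2$ over its completions $y$, and it is computed by the same
backward recursion as inner products. We extend only prefixes whose mass
exceeds $\zeta^2$ times the total. There are fewer than $\zeta^{-2}$ of them of
each length, and they include all prefixes of heavy words.

Each $g_c$ is a weighted automaton of width at most $W$, so all required inner
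products are available. For~\eqref{eq:choice} we maximize, for each output, a
concave quadratic function over $K_{t+1}$. Its gradient is $2\kappa$-Lipschitz
and $K_{t+1}$ has diameter at most $2$. The Frank--Wolfe method therefore
reaches accuracy $\zeta$ in $\bigO(1/\zeta)$ steps and yields an explicit convex
combination~\cite{Jag13}. Finally, the conditional expectations used
for~\eqref{eq:round} are again inner products of weighted automata.\qed

\subsection*{Proof of Lemma~\ref{lem:check}}

\emph{Correctness.} Suppose all estimates have the stated accuracy. On $\B_t$
we then have $\Gamma_t(a,a)\ge\tau^2\nm a^2$. The trace of $\Gamma_t$ on $\V_t$
is $\nm\psi^2\le4$. Hence $\dim\B_t\le4/\tau^2$, and the procedure does not
stop early. For $a$ in the orthogonal complement of $\B_t$ in $\F_t$, we have
$\nm{\psi[a]}^2\le3\tau^2\nm a^2$. Let $R_t$ be the orthogonal projection of
$\V_t$ onto that complement.

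Let $\Pi_t$ be the orthogonal projection of $\V_L$ onto $\B_t\otimes\V_{L-t}$.
Then $\Pi_0$ is the identity, $\Pi=\Pi_{L-1}$ projects onto $\F_L$, and
$\Pi_{t-1}-\Pi_t=R_t\otimes\mathrm{id}$.

Let $\M$ have at most $n$ states. Grouping its traces by the state at time $t$
shows that $\chi_\M\in\V_t\otimes\V_{L-t}$ has rank at most $n$. So it has a
singular value decomposition $\sum_{j\le n}\sigma_j\,x_j\otimes z_j$, with unit
vectors $x_j,z_j$ and $\sum_j\sigma_j\le\sqrt n$. Therefore
\[
 |\ip\psi{(\Pi_{t-1}-\Pi_t)\chi_\M}|
 \le\sum_j\sigma_j\nm{\psi[R_tx_j]}\le\sqrt{3n}\,\tau=\theta/L .
\]
Summing over $t$ gives $|\ip{\psi-\Pi\psi}{\chi_\M}|\le\theta$. Since
$\nm{v-\Pi\psi}\le\theta$, we obtain $|\ip\psi{\chi_\M}|\le\nm v+2\theta$. This
proves~(a). For~(b), note that $v\in\F_L$, so
$\ip\psi v=\ip{\Pi\psi}v\ge\nm v^2-\theta\nm v$. Thus
\[
 \nm{\psi-v}^2\le\nm\psi^2-\nm v(\nm v-2\theta)\le\nm\psi^2-\theta^2 .
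\]

\emph{Representation.} We keep an orthonormal basis of $\B_t$, expressed in the
product basis of $\F_t$. These coefficients are the matrices of a weighted
automaton of width at most $4/\tau^2$. So all basis vectors, and $v$, are given
as weighted automata of this width.

\emph{Estimation.} Let $z\in\V_L$ be known, and let $w$ be the trace of a
random test. Then $z(w)$ has mean $\ip fz$. Its second moment is at most
$\nm z^2$, because $f\le1$ pointwise. This estimates the coefficients of
$\Pi\psi$.

For unit vectors $a,a'\in\F_t$, expand
\[
 \Gamma_t(a,a')=\ip{f[a]}{f[a']}-\ip f{a\otimes p[a']}
 -\ip f{a'\otimes p[a]}+\ip{p[a]}{p[a']} .
\]
The last term is computed exactly. The middle terms have the form $\ip fz$ with
$\nm z\le1$. For the first term, draw $x,x'\in I^t$ and $x''\in I^{L-t}$
independently and uniformly, and query $xx''$ and $x'x''$. Let $w,w'$ be the
prefixes of length $t$ of the two traces. Record $a(w)a'(w')$ if the last $L-t$
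outputs of the two queries agree, and $0$ otherwise. The mean is
\[
 k^{-2t}k^{-(L-t)}\sum_{w,w',w''}a(w)a'(w')f(ww'')f(w'w'')=\ip{f[a]}{f[a']} .
\]
The second moment is at most
$\E\sum_ya(x,y)^2\cdot\E\sum_ya'(x',y)^2=1$.

Each $\F_t$ has dimension at most $J=4kb/\tau^2$. It suffices to estimate
matrix entries within $\tau^2/J$ and the final coefficients within $\theta/J$.
There are $\bigO(LJ^2)$ quantities, each estimated with fresh queries. By
Chebyshev's inequality and a union bound, $\poly(n,k,b,L,1/\theta)$ queries
give failure probability at most $\theta^3$.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

There are at most $2\theta^{-2}$ rounds. Each has at most three randomized
steps, which fail with probability at most $\theta^3$ each. So with probability
at least $1-6\theta\ge1-\eta$ none fails, and we assume this.

Rule (R1) decreases $\nm{f-p}^2$ by at least $\theta^2$, by
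Lemma~\ref{lem:check}(b). If (R2) does not return, then
$\ip{f-p}{\chi_\Hyp}\le-\theta$, and so
\[
 \nm{f-p+\theta\chi_\Hyp}^2\le\nm{f-p}^2-2\theta^2+\theta^2 .
\]
Rescaling is the projection onto the unit ball. Since this ball contains $f$,
rescaling does not increase the distance to $f$. Initially $\nm{f-p}^2\le1$. So
there are at most $\theta^{-2}$ replacements, and (R2) returns a hypothesis
$\Hyp$.

Let $\M$ attain $\opt_n$. We use the acceptance condition of (R2), then
Theorem~\ref{thm:det}, and then Lemma~\ref{lem:check}(a):
\begin{align*}
 \err(\Hyp)&\le1-\ip p{\chi_\Hyp}+3\theta
 \le(1+\eps)(1-\ip p{\chi_\M})+4\theta\\
 &\le(1+\eps)(\opt_n+5\theta)+4\theta\le(1+\eps)\opt_n+\eta .
\end{align*}
Each round makes polynomially many queries. Replacing $\eta$ by $\theta^3$
changes only the constant in the exponent of $W$. Each round adds at most $W$
to the width of $p$, because the size of a hypothesis does not depend on that
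width. So the total time is $\poly(W,k,b)$.\qed

\subsection*{Proof of Corollary~\ref{cor:adaptive}}

Let $\eta'=\eta/10$ and $K=\lceil kL/\eta'\rceil$. Round the tester's
probabilities to multiples of $1/K$. This changes the error of every machine by
at most $\eta'$. The rounded tester, in state $\rho$, draws a uniform coin
$\omega\in\{1,\dots,K\}$ and sends an input $\iota(\rho,\omega)$.

Regard the tester and the system together as a new system whose inputs are the
coins. One adaptive query simulates one query to it. The product of an
$n$-state machine with the tester has $ns$ states. Its error on the new system
equals the error of the original machine under the rounded tester. Apply
Theorem~\ref{thm:main}, with parameters $ns$ and $\eta'$, to obtain a machine
$\Hyp'$ over coins.

Now draw a table that assigns to each time $t$, tester state $\rho$ and input
$i$ an independent uniform coin $\omega$ with $\iota(\rho,\omega)=i$. If there
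is no such coin, the entry is arbitrary. Let $\Hyp$ keep track of the time, the
tester state and the state of $\Hyp'$. On each input, it passes the tabulated
coin to $\Hyp'$, copies the output, and updates the tester state with that
output.

A trace determines the sequence of tester states. Given the trace, the actual
coins are therefore independent, and uniform among the coins compatible with
it. The table entries along the trace have the same distribution. Hence the
expected error of $\Hyp$, under the rounded tester, equals that of $\Hyp'$.

By Markov's inequality, a table exceeds this expectation by at most $\eta'$
with probability at least $\eta'/2$. We draw polynomially many tables, estimate
their errors within $\eta'$, and keep the best. With probability at least
$1-3\eta'$, the error of the result under the original tester is at most
$(1+\eps)(\opt_n+\eta')+5\eta'\le(1+\eps)\opt_n+\eta$.\qed

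\subsection*{Proof of Theorem~\ref{thm:hard}}

We use a theorem of Zuckerman~\cite{Zuc07}: for every constant $\xi>0$, it is
$\mathsf{NP}$-hard to approximate the chromatic number of a $k$-vertex graph
within a factor $k^{1-\xi}$.

Let $\ell=L-2$, and let $G$ be a graph on the vertex set $I=\{1,\dots,k\}$,
where $k\ge\ell$. Write input words as $v_1\cdots v_\ell\,j\,u$. Such a word is
\emph{relevant} if $j\le\ell$ and $u$ is equal or adjacent to $v_j$. Both of
our systems output $0$ in the first $L-1$ steps. On a relevant word, the last
output is $1$ if $u=v_j$, and $0$ otherwise.
\begin{enumerate}
\item[(a)] On other words the last output is a fair coin. We put
$\eta=1/(2k^2)$.
\item[(b)] On other words the last output is $0$. The tester secretly draws a
uniform $j\le\ell$, sends uniform $v_1,\dots,v_\ell$, and remembers $v_j$. It
then sends $j$, followed by a uniform vertex equal or adjacent to $v_j$. It has
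$s=\bigO(k)$ states. We put $\eta=1/(2\ell k)$.
\end{enumerate}

Suppose $G$ has a proper colouring with $\gamma$ colours. Consider the machine
that outputs $0$ while it stores the colours of $v_1,\dots,v_\ell$ and selects
that of $v_j$, and finally reports whether $u$ has this colour. It has at most
$n=L\gamma^\ell$ states and is correct on all relevant words. In~(b) its error
is $0$. In~(a) it fails with probability exactly $1/2$ on every other word, and
no machine does better there. In both cases $nks/\eta=\bigO(\gamma^\ell k^3)$.

Let $\Hyp$ have $H$ states and error at most $\opt_n+\eta$. Then the relevant
words on which $\Hyp$ is wrong have total probability at most $\eta$. Call
$v\in I^\ell$ \emph{clean} if $\Hyp$ is correct on all relevant words that
start with $v$. Each relevant word has probability at least $2\eta k^{-\ell}$.
So at least half of all $v$ are clean, and some state $q$ is reached by a set
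$C$ of at least $k^\ell/(2H)$ clean words.

For each $j\le\ell$, the set $C_j=\{v_j\mid v\in C\}$ is independent in $G$.
Indeed, suppose $v,v'\in C$ and $v_j$ is adjacent to $v'_j$. On the inputs
$j\,v_j$ from $q$, the last output must be $1$ because $v$ is clean, and $0$
because $v'$ is clean. Since $|C|\le\prod_j|C_j|$, some $C_j$ has at least
$k/(2H)^{1/\ell}$ elements. As $L$ is fixed, we can find it in polynomial time.
For $H=\bigO((nks/\eta)^{L/4})$ its size is
$\Omega(k^{1/16}\gamma^{-L/4})$, because $3L/(4\ell)\le15/16$ for $L\ge10$.

Suppose the learner exists. We amplify its success probability by repeating it
and keeping the largest independent set found. Remove this set and continue on
the remaining graph, which is still $\gamma$-colourable. When fewer than $\ell$
vertices remain, give each its own colour. Going from $k'$ to $k'/2$ vertices
takes $\bigO(\gamma^{L/4}(k')^{15/16})$ removals. So we obtain a colouring with
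$\bigO(\gamma^{L/4}k^{15/16})$ colours.

Run this procedure for every $\gamma\le k$, enforcing the learner's time bound
and removing at least one vertex in each step. Keep the best colouring. Now let
$\gamma$ be the chromatic number. If $\gamma\ge k^{1/(8L)}$, every colouring is
within a factor $k^{1-1/(8L)}$ of the optimum. Otherwise we use
$\bigO(k^{31/32})$ colours, which is within the same factor for large $k$. By
Zuckerman's theorem, $\mathsf{NP}\subseteq\mathsf{BPP}$.\qed

\end{document}
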